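# Sharp Stability Bounds for Maximum Spectral Measures of Risk on Finite Sample Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a loss depend on two risk factors with given marginal distributions, each supported on at most $N$ points. The couplings that maximize a spectral risk measure of the loss are known to vary upper hemicontinuously with the marginals. We determine how far this statement can be quantified. For a fixed mixture of exactly $m$ Expected Shortfalls, the best Lipschitz constant of the set of maximizers, in total variation and over all losses, is of order $N^m$. For every other bounded spectrum it is $2^{\Theta(N)}$. For a mixture of $m$ Expected Shortfalls and the least favourable loss, the minimax error in estimating a maximizer from $n$ draws of each factor is of order $\min\{1,N^{m+1/2}/\sqrt n\}$, up to a factor $\sqrt{\log N}$. If the spectrum is strictly increasing and Lipschitz on some interval, then already for the loss $-(x-y)^2$ on the real line, exponentially many draws may be needed, and every nonempty rational polytope is affinely isomorphic to a set of maximizers. For this loss and the spectrum $2u$, computing a maximizer to high accuracy is at least as hard as solving an arbitrary linear feasibility problem over the unit cube, of nearly the same size.

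## 1 Introduction

A spectral risk measure evaluates a loss by averaging its quantiles against a nondecreasing weight function $\sigma$, called the spectrum (Acerbi [2002]). Equivalently, it is a mixture

$$R(L)=\int_{[0,1)}\mathrm{ES}_u(L)\,d\Gamma(u)$$

of Expected Shortfalls (ES), where $\mathrm{ES}_0$ is the mean (Kusuoka [2001]). Suppose that the loss has the form $L(X,Y)$, and that only the marginal laws $\mu$ and $\nu$ of the two factors are available. Ghossoub, Hall and Saunders [2020] call the largest risk compatible with these marginals the Maximum Spectral Measure (MSP). We call the joint laws that attain it *worst-case couplings*. They describe the dependence scenario behind the bound. When $R$ is the mean, they are optimal transport plans.

Ghossoub et al. show that Kantorovich duality and the qualitative stability of optimizers carry over from optimal transport to every bounded spectrum. For ES on finite spaces, they also find the limit law of the simulated optimal value. They ask whether the structure of the problem leads to faster algorithms. Since their duality and stability theorems treat all spectra alike, one might expect quantitative versions to do the same. We show that they cannot.

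### This Paper's Contribution

Let each factor take at most $N$ values, let $\sigma$ be bounded, and let $m\in\{1,2,\dots,\infty\}$ be the number of points in the support of $\Gamma$.

Our first result identifies the best constant $\Lambda_\sigma(N)$ such that, for every loss, the set of worst-case couplings is $\Lambda_\sigma(N)$-Lipschitz in the marginals for the total variation distance. For each fixed $\sigma$,

$$\Lambda_\sigma(N)=\Theta(N^m)\quad\text{if } m<\infty,\qquad \Lambda_\sigma(N)=2^{\Theta(N)}\quad\text{if } m=\infty$$

(Theorem 1). Thus ES behaves like optimal transport, and each further confidence level costs a factor of order $N$, however small its weight.

Second, we consider marginals that are known only through $n$ independent draws from each. For finite $m$ and the least favourable loss, the minimax error in estimating a worst-case coupling has order $\min\{1,N^{m+1/2}/\sqrt n\}$, up to a factor $\sqrt{\log N}$ (Theorem 4). Solving the empirical problem achieves the upper bound. We are not aware of an earlier determination of this rate even for optimal transport.

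Third, the exponential case does not need an artificial loss. Take $L(x,y)=-(x-y)^2$ on the real line, where optimal transport is solved by sorting, and let $\sigma$ be strictly increasing and Lipschitz on some interval. Then every nonempty rational polytope is affinely isomorphic to a set of worst-case couplings (Theorem 2), and exponentially many draws can be necessary for constant accuracy (Theorem 5). For $\sigma(u)=2u$, linear feasibility over the unit cube reduces to this problem with a nearly linear number of atoms (Theorem 3).

The instability concerns the maximizers. The optimal value is Lipschitz with a constant that depends only on $\|\sigma\|_\infty$ and the range of $L$ (Remark 1).

### Related Literature

Continuity of the set of all couplings is due to Bergin [1999]. Ennaji, Mérigot, Nenna and Pass [2022] rewrite the MSP as a transport problem with one extra marginal, and prove qualitative stability of its solutions. They and Liu, Wang, Wang and Zhuang [2023] show that the comonotonic coupling is optimal for monotone supermodular losses on the line. The quadratic loss is supermodular but not monotone. Cances, Mérigot and Nenna [2026] obtain rates for the optimal value of a particle approximation, and subsequential convergence of its optimizers.

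Solutions of linear programs are Lipschitz in the right-hand side (Mangasarian and Shiau [1987]), with constants controlled by subdeterminants (Cook, Gerards, Schrijver and Tardos [1986]). Our upper bound applies this method, and for $m=1$ it is the classical sensitivity bound for network flows. The main work is in the matching lower bounds.

De Loera and Onn [2006] proved that three-way transportation problems can represent every rational polytope. That result does not cover the MSP: here the three-marginal cost must have the product form $vL(x,y)$, the third marginal is fixed by $\sigma$, and in Section 5 the function $L$ is fixed as well. Encoding linear equations by arcs forced to carry equal flows is an idea of Itai [1978]. Ding, Kyng and Zhang [2022] turned it into a nearly linear reduction to two-commodity flow. We use this idea, and the binary expansion of coefficients found in these works.

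Klatt, Munk and Zemel [2022] give limit laws for empirical solutions of a fixed linear program. Cazelles, Pauwels and Portales [2026] give finite-sample Wasserstein bounds for empirical transport plans. Our sampling lower bound uses the moment-matching method of Lepski, Nemirovski and Spokoiny [1999] and Cai and Low [2011]. That method has been applied to the estimation of $L_1$ and Wasserstein distances by Jiao, Han and Weissman [2018] and Niles-Weed and Rigollet [2019].

Section 2 formulates the problem. Section 3 constructs instances whose maximizers can be described exactly. Section 4 proves the stability theorem, Section 5 treats the quadratic loss, and Section 6 treats simulated marginals. Section 7 lists open questions.

## 2 Spectral Risk Measures and Problem Formulation

### 2.1 Notation

The spaces $\mathcal X$ and $\mathcal Y$ are finite, and measures on them are identified with vectors. We write $\|\cdot\|$ for the $\ell^1$ norm and $\operatorname{dist}$ for the associated distance to a set. The total variation distance between probability measures is half their $\ell^1$ distance. The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$, and $\mathbf e_k$ is a unit coordinate vector.

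If $f$ is a real vector indexed by the edges of a graph, then $\partial f(x)$ is the sum of $f$ over the edges at the vertex $x$. We call $f$ a *flow* if $f\ge0$.

### 2.2 Spectral Risk Measures

A spectrum is a bounded, nondecreasing, right-continuous function $\sigma:[0,1)\to\mathbb R_+$ with integral one. With $F^{\leftarrow}_{L,\pi}$ the quantile function of $L$ under $\pi$, put

$$R_{\pi,\sigma}(L)=\int_0^1F^{\leftarrow}_{L,\pi}(u)\,\sigma(u)\,du,\qquad g(t)=\int_{1-t}^1\sigma(u)\,du .$$

The function $g$ is concave and nondecreasing. If $L$ takes its values among $\ell_{-1}<\ell_0<\dots<\ell_K$, then integrating its quantile function gives

$$R_{\pi,\sigma}(L)=\ell_{-1}+\sum_{k=0}^K(\ell_k-\ell_{k-1})\,g\big(\pi(L\ge \ell_k)\big). \tag{1}$$

Let $m=m(\sigma)$ be the number of distinct positive values of $\sigma$. This agrees with the definition in the introduction, because $d\Gamma(u)=(1-u)\,d\sigma(u)$, with an atom $\sigma(0)$ at zero.

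Suppose that $m<\infty$, and that $\sigma$ takes the values $0=v_0<v_1<\dots<v_m$ on sets of lengths $p_0,\dots,p_m$, where $p_0$ may vanish. The rearrangement inequality gives

$$R_{\pi,\sigma}(L)=\max\Big\{\sum_{k=1}^m v_k\int L\,d\Theta_k\ :\ \Theta_k\ge0,\ \|\Theta_k\|=p_k,\ \sum_{k=0}^m\Theta_k=\pi\Big\} \tag{2}$$

(see Ennaji et al. [2022, Lemma 12]).

### 2.3 Maximum Spectral Measures and Worst-Case Couplings

For a given loss $L$, let $V_\sigma(\mu,\nu)=\max_{\pi\in\Pi(\mu,\nu)}R_{\pi,\sigma}(L)$, and let $\mathcal S_\sigma(\mu,\nu)$ be the set of maximizers. By (1), this set is nonempty, compact and convex.

**Definition 1.** $\Lambda_\sigma(N)$ is the least constant such that

$$\operatorname{dist}\big(\pi,\mathcal S_\sigma(\mu',\nu')\big)\le\Lambda_\sigma(N)\big(\|\mu-\mu'\|+\|\nu-\nu'\|\big)$$

for all spaces with $|\mathcal X|,|\mathcal Y|\le N$, all losses, all marginals $\mu,\mu',\nu,\nu'$, and all $\pi\in\mathcal S_\sigma(\mu,\nu)$.

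The feasible set itself is well behaved.

**Lemma 1.** *Let $\mu,\mu',\nu,\nu'$ be nonnegative measures of the same total mass, and let $\Theta\ge0$ have marginals $\mu,\nu$. Then some $\Theta'\ge0$ with marginals $\mu',\nu'$ satisfies $\|\Theta-\Theta'\|\le\|\mu-\mu'\|+\|\nu-\nu'\|$.*

*Proof.* Move a total mass $\|\mu-\mu'\|/2$ from the rows with $\mu>\mu'$ to the rows with $\mu<\mu'$, keeping each piece in its column. This corrects the first marginal and changes $\Theta$ by at most $\|\mu-\mu'\|$. Then treat the columns in the same way. ∎

**Remark 1.** Lemma 1 and (1) imply

$$|V_\sigma(\mu,\nu)-V_\sigma(\mu',\nu')|\le\tfrac12\|\sigma\|_\infty(\max L-\min L)\big(\|\mu-\mu'\|+\|\nu-\nu'\|\big).$$

They also show that, after a small perturbation, a *nearly* optimal coupling lies close to the old maximizer. Our stability and sampling bounds concern the distance to the exact maximizers.

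## 3 Duality and a Family of Solvable MSP Problems

### 3.1 Preliminary Results and Weak Duality

All our examples come from one construction, which turns a linear system on a graph into a set of worst-case couplings.

**Definition 2.** A *graded graph of height $K\ge1$* is a finite simple bipartite graph with parts $U,W$ and nonnegative integer potentials $\varphi$ on $U$ and $\psi$ on $W$, such that every edge $(x,y)$ has *grade* $\varphi(x)+\psi(y)\le K$.

For a real vector $f$ on the edges, let $T_k(f)$ be the sum of $f$ over the edges of grade at least $k$, and let $T=(T_0,\dots,T_K)$. The pair $(w,\tau)=(\partial f,T(f))$ always satisfies

$$\tau_0=\sum_{x\in U}w(x)=\sum_{y\in W}w(y),\qquad \sum_{k=1}^K\tau_k=\sum_{x\in U}\varphi(x)w(x)+\sum_{y\in W}\psi(y)w(y). \tag{3}$$

By *data* we mean any pair $(w,\tau)$ that satisfies (3) and $w\ge0$. The *fibre* of the data is

$$\mathcal F(w,\tau)=\{f\ge0:\ \partial f=w,\ T(f)=\tau\}.$$

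By (3), the equations $T_0(f)=\tau_0$ and $T_K(f)=\tau_K$ follow from the others. The spectrum therefore has to enforce only $K-1$ equations.

**Definition 3.** A *scale of height $K$* for $\sigma$ consists of numbers $1>t_0>\dots>t_K>0$, $\ell_{-1}<\dots<\ell_K$ and $\lambda>0$ with the following property. With $s_k=\lambda/(\ell_k-\ell_{k-1})$, each function

$$\Delta_k(t)=g(t_k)+s_k(t-t_k)-g(t),\qquad 0\le k\le K,$$

is nonnegative on $[0,1]$, and for $1\le k\le K-1$ it vanishes only at $t_k$.

**Lemma 2.** *A scale of height $K$ with $\ell_{-1}=0$ exists for every integer $1\le K\le m(\sigma)$.*

*Proof.* Take positive values $v_1<\dots<v_K$ of $\sigma$. For $1\le k\le K-1$, choose $s_k\in(v_k,v_{k+1})$ such that $\{\sigma=s_k\}$ has length zero, and let $t_k$ be the length of $\{\sigma>s_k\}$. Then $g(t)-s_kt$ increases strictly before $t_k$ and decreases strictly after it.

Let $t_*$ be the length of $\{\sigma>0\}$. By right-continuity, the preimage under $\sigma$ of any neighbourhood of any $v_k$ has positive length. Hence $t_*>t_1>\dots>t_{K-1}>0$. Choose $t_0$ and $t_K$ so that $t_*>t_0>\dots>t_K>0$. The numbers $s_0=\sigma(1-t_0)$ and $s_K=\sigma(1-t_K)$ are positive supergradients of $g$ at these points. Finally, put $\lambda=1$, $\ell_{-1}=0$ and $\ell_k=\ell_{k-1}+1/s_k$. ∎

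Given a graded graph, data, and a scale of the same height, we define an MSP problem. Add $K+2$ isolated edges of grades $k=-1,0,\dots,K$, giving both endpoints of the edge of grade $k$ the potential $k/2$. Give both endpoints the weight $\omega_k$, where

$$\omega_{-1}=1-t_0,\qquad \omega_k=(t_k-t_{k+1})-(\tau_k-\tau_{k+1})\quad(0\le k\le K), \tag{4}$$

and $t_{K+1}=\tau_{K+1}=0$. We say that the data *fit* the scale if all $\omega_k\ge0$. In that case, $w$ and these weights define probability measures $\mu,\nu$ on the two parts $\mathcal X,\mathcal Y$ of the enlarged graph.

A loss is *adapted* if it equals $\ell_k$ on each edge of grade $k$ of the enlarged graph, and is at most $\ell_{-1}$ on the set $Z$ of pairs that are not edges. For a flow $f$ on the original graph, let $\pi_f$ be $f$ together with the masses $\omega_k$ on the added edges. Put

$$R^*=\ell_{-1}+\sum_{k=0}^K(\ell_k-\ell_{k-1})g(t_k).$$

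**Proposition 1.** *Suppose that the data fit and that $L$ is adapted. For $\pi\in\Pi(\mu,\nu)$, let $S_k$ be the mass of $\pi$ on the edges of grade at least $k$. Then*

$$R^*-R_{\pi,\sigma}(L)\ \ge\ \frac\lambda2\,\pi(Z)+\sum_{k=0}^K(\ell_k-\ell_{k-1})\Delta_k(S_k). \tag{5}$$

*Moreover, $R_{\pi,\sigma}(L)=R^*$ if and only if $\pi=\pi_f$ for some $f\in\mathcal F(w,\tau)$. In particular, if the fibre is nonempty, then*

$$\mathcal S_\sigma(\mu,\nu)=\{\pi_f:f\in\mathcal F(w,\tau)\}.$$

*Proof.* Applying (1) to $\max(L,\ell_{-1})$ gives

$$R_{\pi,\sigma}(L)\le R^*+\lambda\sum_{k=0}^K(S_k-t_k)-\sum_{k=0}^K(\ell_k-\ell_{k-1})\Delta_k(S_k).$$

Let $z(x,y)$ be the grade on edges, and $-1$ on $Z$. On $Z$ we have $\varphi(x)+\psi(y)\ge-\frac12$. Therefore

$$\sum_{k=0}^KS_k=1+\int z\,d\pi\le1+\int\varphi\,d\mu+\int\psi\,d\nu-\tfrac12\pi(Z).$$

By (3) and (4),

$$1+\int\varphi\,d\mu+\int\psi\,d\nu=1+\sum_{k=1}^K\tau_k+\sum_{k=-1}^Kk\,\omega_k=\sum_{k=0}^Kt_k .$$

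This proves (5).

If $R_{\pi,\sigma}(L)=R^*$, then $\pi(Z)=0$, so $\pi=\pi_f$ for a flow with $\partial f=w$. For such a coupling, $S_k-t_k=T_k(f)-\tau_k$. By (5), this difference vanishes for $1\le k\le K-1$, and by (3) it then vanishes for all $k$. Conversely, if $f$ lies in the fibre, then $\pi_f$ has $S_k=t_k$ for all $k$, and its risk is $R^*$ by (1). ∎

With the scale of Lemma 2, we always use the nonnegative adapted loss that vanishes on $Z$. It does not depend on the data.

### 3.2 An Auxiliary Graph

For integers $K,a\ge1$, let $G_{K,a}$ be the disjoint union of cycles $C_0,\dots,C_{K-1}$. Each cycle has vertices $x_1,\dots,x_{2a}\in U$ and $y_1,\dots,y_{2a}\in W$. It has *plus edges* $(x_i,y_i)$ and *minus edges* $(x_i,y_{i+1})$, with indices modulo $2a$. On $C_j$, set

$$(\varphi(x_i),\psi(y_i))=\begin{cases}(K-1,\,1),& i\text{ odd},\\ (j,\,0),& i\text{ even},\end{cases}$$

except that $\varphi(x_1)=j-1$ when $j\ge1$. This is a graded graph of height $K$. Let $\chi_j$ equal $1$ on the plus edges of $C_j$, $-1$ on its minus edges, and $0$ elsewhere.

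**Lemma 3.** *The real solutions of $\partial f=0$, $T(f)=0$ on $G_{K,a}$ are the multiples of $\chi=\sum_{j=0}^{K-1}a^j\chi_j$.*

*Proof.* The equation $\partial f=0$ means that $f=\sum_jc_j\chi_j$. The two edges at $x_i$ contribute $\pm\mathbf e_{\varphi(x_i)+1}$ to $T(\chi_j)$, with the plus sign exactly when $i$ is odd. Hence

$$T_k(f)=c_k-a\,c_{k-1},\qquad 1\le k\le K-1.$$

The equations for $k=0$ and $k=K$ are redundant by (3). ∎

## 4 Stability of Worst-Case Couplings

### 4.1 The Upper Bound

We begin with flows that are subject to disjoint side constraints. Put

$$Q(d,q)=\min\{2^d,(1+d/q)^q\}\quad(q\ge1),\qquad Q(d,0)=1.$$

**Lemma 4.** *Fix a bipartite multigraph with $d$ vertices, disjoint edge sets $E_1,\dots,E_q$, numbers $p_1,\dots,p_q$, and a linear objective. Let $P(w)$ be the set of maximizers among the flows with $\partial f=w$ and $f(E_k)=p_k$ for all $k$. If $f\in P(w)$ and $P(w')\ne\emptyset$, then*

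$$\operatorname{dist}(f,P(w'))\le(2d+2)\,Q(d,q)\,\|w-w'\|.$$

*Proof.* Let $M$ be the incidence matrix, and let the rows of $C$ be the indicators of the sets $E_k$. Consider the kernel of

$$\begin{pmatrix}M&-I\\ C&0\end{pmatrix}.$$

A *circuit* is a nonzero kernel vector $(y,h)$ with minimal support $J$. The columns in $J$ have rank $|J|-1$. Choose $|J|-1$ rows that are independent on $J$, say $r_1\le d$ upper rows and $r_2\le q$ lower rows. By Cramer's rule, we can normalize the circuit so that its entries are, up to sign, the maximal minors of this submatrix.

Each chosen lower row is nonzero on $J$ and orthogonal to the circuit, so it has at least two nonzero entries in $J$. Thus $2r_2\le|J|=r_1+r_2+1$, which gives $|J|\le2d+2$.

Consider a nonzero maximal minor, and let $n_1,\dots,n_{r_2}\ge1$ count the ones in its lower rows. Then $\sum_k n_k\le r_1+r_2$. The matrix $(M\ \ {-I})$ is totally unimodular, so expansion along the lower rows bounds the minor in absolute value by $\prod_kn_k$. This product is at most $2^d$, because $n_k\le2^{n_k-1}$. If $r_2\ge1$, the arithmetic–geometric mean inequality also bounds it by $(1+d/r_2)^{r_2}\le(1+d/q)^q$. If $r_2=0$, it equals one. Since the minors are integers, every circuit with $h\ne0$ satisfies

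$$\|y\|\le(2d+2)\,Q(d,q)\,\|h\|. \tag{6}$$

Choose $f'\in P(w')$ nearest to $f$. Every vector of a subspace is a sum of circuits whose nonzero entries have the same signs as the corresponding entries of that vector (Rockafellar [1969]). Decompose $(f'-f,w'-w)$ in this way.

Suppose that a summand has the form $(y,0)$. Then $f+y$ is feasible for $w$, and $f'-y$ is feasible for $w'$. By optimality of $f$ and $f'$, the objective vanishes on $y$. So $f'-y$ lies in $P(w')$ and is nearer to $f$, a contradiction. Hence (6) applies to every summand. The norms of the summands add because their signs agree, and the result follows. ∎

**Proposition 2.** *For every spectrum, $\Lambda_\sigma(N)\le(4N+6)\,4^{N+1}$. If $m<\infty$, then $\Lambda_\sigma(N)\le(4N+6)\,Q(2N+2,m-1)$.*

*Proof.* Suppose first that $m<\infty$, and use the notation of (2). Join each $x\in\mathcal X$ to each $y\in\mathcal Y$ by $m$ parallel edges, where the $k$th copy has objective coefficient $v_kL(x,y)$. Add a vertex $y_*$ joined to all of $\mathcal X$ and a vertex $x_*$ joined to all of $\mathcal Y$, with coefficient zero on these edges. Prescribe the vertex sums $\mu$ and $\nu$, and the sum $p_0$ at both new vertices. For $k\le m-1$, require the $k$th copies to carry total mass $p_k$. The $m$th copies then carry $p_m$ automatically.

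By (2), the worst-case couplings are exactly the sums $\Theta_0+\dots+\Theta_m$ obtained as follows from an optimal flow. For $k\ge1$, $\Theta_k$ is the flow on the $k$th copies. The measure $\Theta_0\ge0$ is arbitrary, subject to having as marginals the flows on the edges at $y_*$ and $x_*$. Apply Lemma 4, with $d\le2N+2$ and $q=m-1$, to adjust the flow. Then apply Lemma 1 to adjust $\Theta_0$. The coupling moves by no more than the flow does, which proves both bounds for finite $m$.

For general $\sigma$, take $\pi\in\mathcal S_\sigma(\mu,\nu)$ and $\pi'\in\mathcal S_\sigma(\mu',\nu')$. Let $\hat g\le g$ be the piecewise linear interpolant of $g$ at $0$, $1$ and the finitely many numbers $\pi(L\ge\ell)$, $\pi'(L\ge\ell)$. It corresponds to a step spectrum $\hat\sigma$. By (1), the $\hat\sigma$-risk is at most the $\sigma$-risk, with equality at $\pi$ and $\pi'$. Hence

$$\pi\in\mathcal S_{\hat\sigma}(\mu,\nu),\qquad \mathcal S_{\hat\sigma}(\mu',\nu')\subseteq\mathcal S_\sigma(\mu',\nu').$$

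The bound $(4N+6)4^{N+1}$ for $\hat\sigma$ now gives the same bound for $\sigma$. ∎

### 4.2 The Lower Bound

**Proposition 3.** *For all integers $1\le K\le m(\sigma)$ and $a\ge1$,*

$$\Lambda_\sigma\big((2a+1)K+3\big)\ge a^K .$$

*This is witnessed by a nonnegative loss and two pairs of marginals, each with a unique worst-case coupling.*

*Proof.* For $0\le c\le\delta$, let $f_c$ be the flow on $G_{K,a}$ that equals $a^jc$ on the plus edges of $C_j$ and $a^j(\delta-c)$ on its minus edges. Then $f_c=f_0+c\chi$, so $\tau=T(f_c)$ does not depend on $c$.

Detach one plus edge of $C_0$: replace it by an isolated edge on two new vertices, with the same potentials as the old endpoints. Regard $f_c$ as a flow on the new graph, and let $w_c$ be its vertex sums there. Suppose that $f\in\mathcal F(w_c,\tau)$. Reattaching the edge and applying Lemma 3 shows that $f-f_c$ is a multiple of $\chi$. It vanishes on the detached edge, so $f=f_c$.

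Take the scale of Lemma 2, and take $\delta>0$ small enough that the data fit. By Proposition 1, $\pi_{f_c}$ is the unique maximizer for the corresponding marginals. The marginals for $c=0$ and $c=\delta$ differ at four vertices, by $\delta$ at each. The maximizers differ by $\delta\|\chi\|\ge4\delta a^K$. Each part of the enlarged graph has $2aK+1+(K+2)$ vertices. ∎

Taking $K=m$ in the finite case and $a=3$ in the infinite case, we obtain the main result from Propositions 2 and 3.

**Theorem 1 (Sharp Stability).** *Let $\sigma$ be a spectrum and $m=m(\sigma)$.*

1. *If $m<\infty$ and $N\ge3m+3$, then*
$$\Big\lfloor\frac{N-m-3}{2m}\Big\rfloor^{m}\le\Lambda_\sigma(N)\le(4N+6)\Big(1+\frac{2N+2}{m-1}\Big)^{m-1},$$
*where the last factor is read as $1$ when $m=1$.*

2. *If $m=\infty$ and $N\ge10$, then*
$$3^{\lfloor (N-3)/7\rfloor}\le\Lambda_\sigma(N)\le(4N+6)\,4^{N+1}.$$

**Remark 2.** The lower bounds do not depend on ties among the values of $L$. The maximizers in Proposition 3 are unique, and $\mathcal S_\sigma$ is upper hemicontinuous in $L$. The same marginals therefore give a ratio of at least $a^K/2$ for every loss in some nonempty open set.

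## 5 The Special Case of the Quadratic Loss on the Line

In this section $L(x,y)=-(x-y)^2$, and $\mathcal X,\mathcal Y$ are finite subsets of $\mathbb R$. We use the following assumption, which covers the exponential spectra and the spectra $ku^{k-1}$ with $k>1$.

**A.** *The spectrum $\sigma$ is strictly increasing and Lipschitz on some open interval.*

### 5.1 Encoding Linear Systems

For distinct integers $i,j\ge0$ and an integer $p\ge1$, the *block* $(i,j,p)$ is a complete bipartite graph on $2+2$ vertices. Its potentials are $i,j$ on one side and $0,p$ on the other. Naming vertices by their potentials, its plus edges are $(j,p)$ and $(i,0)$. The other two are its minus edges. Adding one to both plus edges and subtracting one from both minus edges changes $T$ by

$$\sum_{r=1}^p(\mathbf e_{j+r}-\mathbf e_{i+r}).$$

We call this vector the *effect* of the block.

**Lemma 5.** *Under A, there is $\kappa\in(0,1]$, depending only on $\sigma$, such that for every $K\ge1$ there is a scale of height $K$ with the following properties.*

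1. *$t_k-t_{k+1}\ge\kappa/K$ for $0\le k\le K$.*
2. *For every disjoint union of blocks of height $K$, the parts of the enlarged graph can be placed in $\mathbb R$ so that $-(x-y)^2$ is adapted.*

*Proof.* Choose values $0<s_-<s_+$ that $\sigma$ takes on the interval in A, and an integer $C\ge2$ with $s_-C/(C-1)\le s_+$. Put

$$\rho=CK,\qquad \ell_k=-(\rho-k)^2,\qquad\lambda=s_-(2\rho+1).$$

Then $s_k=\lambda/(2\rho+1-2k)$ lies in $[s_-,s_+]$, and $s_{k+1}-s_k\ge2s_-/(2\rho+1)$. Define $t_k$ by $\sigma(1-t_k)=s_k$. By strict monotonicity, each $\Delta_k$ is positive away from $t_k$. The Lipschitz condition gives property 1 for $k<K$. For $k=K$, it holds because $s_K\le s_+$ keeps $t_K$ bounded away from zero.

Number the components of the enlarged graph. In component $b$, place

$$x\ \text{ at }\ b(2\rho+2)+\varphi(x),\qquad y\ \text{ at }\ b(2\rho+2)+\rho-\psi(y).$$

All potentials lie in $[-\frac12,K]$, and the points in each part are distinct. Within a component, every pair $(x,y)$ is an edge, and an edge of grade $k$ has length $\rho-k$. For any pair, $0\le\rho-\varphi(x)-\psi(y)\le\rho+1$. So points $x,y$ in different components are at distance at least $\rho+1$, and their loss is at most $\ell_{-1}$. ∎

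Let $A$ be a $q\times d$ integer matrix with no zero row or column, and write $|A|=\sum_{i,j}|A_{ij}|$. Let $b\in\mathbb R^q$, $h\in(0,\infty)^d$ and $\varepsilon>0$. We build a union of blocks that represents

$$P=\{c\in\mathbb R^d:\ 0\le c\le h,\ Ac=b\}.$$

Append a row $q+1$ to $A$ so that every column sums to zero. The extended column $j$ can be written as

$$\sum_{r=1}^{p_j}(\mathbf e_{k_r}-\mathbf e_{l_r}),$$

where $2p_j$ is its $\ell^1$ norm, so that $1\le p_j\le\sum_i|A_{ij}|$. Reserve $2p_j$ new consecutive indices $o+1,\dots,o+2p_j$ for this column alone. Introduce one *main block* and $2p_j$ *auxiliary blocks*, with the respective effects

$$\sum_{r=1}^{p_j}(\mathbf e_{o+r}-\mathbf e_{o+p_j+r});\qquad \mathbf e_{k_r}-\mathbf e_{o+r},\quad\mathbf e_{o+p_j+r}-\mathbf e_{l_r}\quad(1\le r\le p_j). \tag{7}$$

The resulting graph has height $K=q+1+2\sum_jp_j\le3|A|+1$ and at most $3|A|$ blocks. Each part of the enlarged graph therefore has at most $9|A|+3$ vertices.

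Let $w$ equal $\varepsilon h_j$ at every vertex of the blocks of column $j$. A flow with these vertex sums is given by one parameter $c_B\in[0,h_j]$ for each such block $B$. It carries $\varepsilon c_B$ on the plus edges and $\varepsilon(h_j-c_B)$ on the minus edges. Let $f_0$ be the flow with all parameters zero, and put

$$\tau=T(f_0)+\varepsilon\sum_{i=1}^qb_i(\mathbf e_i-\mathbf e_{q+1}). \tag{8}$$

Then $(w,\tau)$ satisfies (3).

**Lemma 6.** *Reading off the parameters of the main blocks is an affine bijection from $\mathcal F(w,\tau)$ onto $P$.*

*Proof.* By (7), the equations $T_k(f)=\tau_k$ at the reserved indices say that each auxiliary block has the same parameter as its main block. The effects in (7) sum to the extended column $j$. So the equations at the indices $1,\dots,q$ become $Ac=b$. Those at $0$ and $q+1$ then hold automatically. ∎

### 5.2 Universality and Computational Complexity

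**Theorem 2 (Universality).** *Assume A, and let $L(x,y)=-(x-y)^2$. Let $A$ be an integer matrix with no zero row or column, and suppose that $P=\{c\in[0,1]^d:Ac=b\}$ is nonempty. There are probability measures $\mu,\nu$ on $\mathbb R$, each with at most $9|A|+3$ atoms, such that a rescaled coordinate projection maps $\mathcal S_\sigma(\mu,\nu)$ bijectively onto $P$. In particular, every nonempty rational polytope is affinely isomorphic to a set of worst-case couplings.*

*Proof.* Take $h=(1,\dots,1)$. By (8), $\tau_k-\tau_{k+1}\le\varepsilon(6|A|+2\|b\|)$. The data therefore fit the scale of Lemma 5 when

$$\varepsilon=\frac{\kappa}{K(6|A|+2\|b\|)}. \tag{9}$$

Apply Proposition 1 and Lemma 6. A general rational polytope is brought to the stated form by translating it, adding slack variables, rescaling, and clearing denominators. ∎

With Lemma 2 in place of Lemma 5, the same proof gives universality for every spectrum with $m=\infty$, if the loss may depend on $A$.

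The reduction also tolerates approximate maximizers.

**Theorem 3.** *Let $\sigma(u)=2u$ and $L(x,y)=-(x-y)^2$. Let $A$ and $b$ have integer entries of absolute value less than $2^B$, where $B\ge1$ is an integer. Suppose that $A$ has $s$ nonzero entries and no zero row or column. With $O(sB)$ arithmetic operations on rationals of $O(B+\log s)$ bits, one can construct marginals on $\mathbb R$ with $O(sB)$ atoms that have the following property.*

*If $Ac=b$ has a solution in $[0,1]^d$, and a coupling $\pi$ has risk at least $V_\sigma(\mu,\nu)-\eta$ with $0\le\eta\le1$, then $d$ specified entries of $\pi$, rescaled, form a vector $c\in[0,1]^d$ with*

$$\|Ac-b\|_\infty=O\big(2^B(sB)^5\sqrt\eta\big).$$

*Proof.* We first make the coefficients small. Introduce variables $c_{j,0},\dots,c_{j,B}\in[0,1]$ and equations $2c_{j,r}=c_{j,r-1}$, where $c_{j,0}$ stands for $c_j$. Divide the original equations by $2^B$. Using the binary digits of $|A_{ij}|$, write each term $2^{-B}A_{ij}c_j$ as a signed sum of the variables $c_{j,r}$. The new system $A'c'=b'$ has $|A'|\le4sB$ and $\|b'\|_\infty\le1$. If its residual is at most $\zeta$ in every row, then $|c_{j,r}-2^{-r}c_{j,0}|\le\zeta$ by induction. Hence

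$$\|Ac-b\|_\infty\le2^B(1+sB)\zeta. \tag{10}$$

Apply the construction of Theorem 2 to $(A',b')$, and let $N=O(sB)$ be the number of points in each part. In Lemma 5 take $s_-=\frac12$, $s_+=1$ and $C=2$. Then

$$t_k=1-\frac{4K+1}{4(4K+1-2k)},\qquad \Delta_k(t)=(t-t_k)^2,\qquad\lambda\ge2,$$

and $\kappa=1/10$ is admissible. Formulas (4), (8) and (9) give the marginals within the stated cost, and $1/\varepsilon=O(N^2)$.

If the system is solvable, then $V_\sigma(\mu,\nu)=R^*$. Since $\ell_k-\ell_{k-1}\ge1$, inequality (5) gives $\pi(Z)\le\eta$ and $|S_k-t_k|\le\sqrt\eta$ for all $k$. In each block, define the parameter as the mass of $\pi$ on one fixed plus edge, divided by $\varepsilon$. It lies in $[0,1]$. Let $f$ be the flow with these parameters.

The marginal constraints and $\pi(Z)\le\eta$ show that $\pi$ and $\pi_f$ differ by at most $2\eta$ on each of the $O(N)$ edges. Hence $|T_k(f)-\tau_k|=O(N\sqrt\eta)$ for all $k$. At the reserved indices, this says that every auxiliary parameter is within $O(N^3\sqrt\eta)$ of its main parameter. At the other indices, it then says that the main parameters solve $A'c'=b'$ with residual $\zeta=O(N^4\sqrt\eta)$. Now apply (10). ∎

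Suppose, then, that an algorithm finds an $\eta$-optimal coupling for this one loss and this one spectrum in time $N^\gamma$, with $\gamma\ge1$, up to factors polynomial in $\log(N/\eta)$ and in the bit length of a single input number. It would solve every feasible system of the above kind to accuracy $\zeta$ in time $s^\gamma\operatorname{poly}(B,\log(s/\zeta))$. For this spectrum and at high accuracy, the structure asked about by Ghossoub et al. [2020, Section 7] thus gives no advantage over general sparse linear feasibility.

## 6 Simulation from Finite Sample Spaces

Suppose that $\sigma$ and $L$ are known, and that we observe $n$ draws from $\mu$ and $n$ draws from $\nu$, all independent. An estimator $\hat\pi$ is any function of these observations with values in $\mathbb R^{\mathcal X\times\mathcal Y}$. Define

$$\mathcal E_\sigma(N,n)=\sup_{|\mathcal X|,|\mathcal Y|\le N,\ L}\ \inf_{\hat\pi}\ \sup_{\mu,\nu}\ \mathbb E\operatorname{dist}\big(\hat\pi,\mathcal S_\sigma(\mu,\nu)\big).$$

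The estimator only has to be close to some maximizer. The empirical marginals satisfy $\mathbb E\|\mu_n-\mu\|\le\sqrt{N/n}$, and likewise for $\nu_n$. Any choice of $\hat\pi\in\mathcal S_\sigma(\mu_n,\nu_n)$ therefore shows that

$$\mathcal E_\sigma(N,n)\le2\min\big\{1,\Lambda_\sigma(N)\sqrt{N/n}\big\}. \tag{11}$$

For the lower bound we use the following fact (Cai and Low [2011, Lemma 1], together with Bernstein's estimate for the polynomial approximation of $|u|$). There is $c_0>0$ such that, for every even $r\ge2$, there are probability measures $P_0,P_1$ on $[-1,1]$ with equal moments up to order $r$ and

$$\beta:=\int|u|\,dP_1-\int|u|\,dP_0\ge c_0/r. \tag{12}$$

**Theorem 4.** *Suppose that $m=m(\sigma)<\infty$. There are positive constants $c_\sigma,C_\sigma,N_\sigma$ such that, for all $N\ge N_\sigma$ and $n\ge1$,*

$$c_\sigma\min\Bigg\{1,\sqrt{\frac{N^{2m+1}}{n\log N}}\Bigg\}\le\mathcal E_\sigma(N,n)\le C_\sigma\min\Bigg\{1,\sqrt{\frac{N^{2m+1}}{n}}\Bigg\}.$$

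*Proof.* The upper bound follows from (11) and Theorem 1. For the lower bound, we make the graph of Section 3.2 amplify the sum of the absolute values of many small perturbations.

Fix a scale of height $m$ from Lemma 2, and let $\kappa_0=\min_{0\le k\le m}(t_k-t_{k+1})$. Put

$$a=\Big\lfloor\frac{N-m-2}{2m+6}\Big\rfloor,\qquad r=2\lceil2\log a\rceil,\qquad H=\frac{\kappa_0}{24a}.$$

Take $P_0,P_1,\beta$ from (12), and put

$$\varepsilon=\min\Big\{\frac1{\beta a^m},\sqrt{\frac r{40nH}}\Big\},\qquad M_h=aH\varepsilon\int|u|\,dP_h\quad(h=0,1),\qquad D=M_1-M_0=\frac{\kappa_0\varepsilon\beta}{24}.$$

For large $N$ we have $a\ge2$ and $\varepsilon\le\frac12$.

*Step 1: the graph.* In the cycle $C_0$ of $G_{m,a}$, choose one plus edge and one minus edge. Replace each by a *bundle* of $a$ internally disjoint paths with seven edges. Each new vertex receives the potential of the old endpoint on its own side, so every edge of a bundle has the grade of the edge it replaces. Each part of the enlarged graph has $2am+6a+m+2\le N$ vertices.

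Give each path a parameter $\theta\in[-\varepsilon,\varepsilon]$, and give its six inner vertices, in order, the weights

$$2H,\quad H(1+\theta),\quad H(1+\theta),\quad H(1-\theta),\quad H(1-\theta),\quad 2H .$$

The edge vectors on the path that have these inner vertex sums are

$$H+\gamma,\quad H-\gamma,\quad \gamma+H\theta,\quad H-\gamma,\quad\gamma-H\theta,\quad H-\gamma,\quad H+\gamma\qquad(\gamma\in\mathbb R).$$

Such a vector has sum $5H+\gamma$. It is nonnegative exactly when $H|\theta|\le\gamma\le H$. We write $\theta_i^\pm$ and $\gamma_i^\pm$, $1\le i\le a$, for these numbers in the plus and minus bundles.

*Step 2: the fibres.* Given an edge vector $f$ with these inner vertex sums, define its *collapse* $\bar f$ on $G_{m,a}$ by putting $\sum_i\gamma_i^\pm$ on the two replaced edges. The sums of $f$ at the old vertices, and the vector $T(f)$, differ from those of $\bar f$ by constants that depend on neither $\gamma$ nor $\theta$.

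Let $\bar f_0$ equal $0$ on the plus edges and $2Da^j$ on the minus edges of $C_j$, with two exceptions: it equals $M_0$ on the replaced plus edge and $M_1+D/2$ on the replaced minus edge. Let $(w^\theta,\tau)=(\partial f,T(f))$ for any $f$ with collapse $\bar f_0$. Then $w^\theta\ge0$, and $\theta$ enters the data only through the inner weights displayed above.

For $\theta=0$ and equal values of $\gamma$ within each bundle, $f$ is a flow of total mass at most $8a^mD+12aH\le\kappa_0$. Since $\tau$ does not depend on $\theta$, the data fit for every $\theta$. They define marginals $\mu^\theta,\nu^\theta$, and the adapted loss is the same for all $\theta$.

By Lemma 3, the fibre consists of the flows with the prescribed inner sums whose collapse is $\bar f_0+c\chi$ for some $c$. The conditions on $c$ and $\gamma$ are

$$0\le c\le2D,\qquad H|\theta_i^\pm|\le\gamma_i^\pm\le H,\qquad\sum_i\gamma_i^+=M_0+c,\qquad\sum_i\gamma_i^-=M_1+\frac D2-c. \tag{13}$$

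*Step 3: two separated hypotheses.* Under hypothesis $h\in\{0,1\}$, draw all parameters independently, with $\theta_i^+/\varepsilon\sim P_h$ and $\theta_i^-/\varepsilon\sim P_{1-h}$. Call $\theta$ *typical for $h$* if

$$\Big|H\sum_i|\theta_i^+|-M_h\Big|\le\frac D8,\qquad\Big|H\sum_i|\theta_i^-|-M_{1-h}\Big|\le\frac D8 .$$

By Chebyshev's inequality, this fails with probability at most $128/(a\beta^2)$, which tends to zero as $N\to\infty$.

Let $\theta$ be typical for $h$, and take $c=(h+\frac14)D$. The two sums required in (13) are then $M_h+D/4$ and $M_{1-h}+D/4$. Each lies between the corresponding $H\sum_i|\theta_i^\pm|$ and $aH$. So the fibre is nonempty, and Proposition 1 identifies it with the set of maximizers.

By (13), every maximizer has $c\le5D/8$ if $\theta$ is typical for $0$, and $c\ge7D/8$ if $\theta$ is typical for $1$. At least $2a$ edges of $C_{m-1}$ were not replaced, and $|\chi|=a^{m-1}$ on them. Let $\mathcal B_h$ be the union of the sets $\mathcal S_\sigma(\mu^\theta,\nu^\theta)$ over all $\theta$ typical for $h$. It follows that

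$$\operatorname{dist}(\mathcal B_0,\mathcal B_1)\ge a^mD/2. \tag{14}$$

*Step 4: the hypotheses cannot be told apart.* Each path has two points of $\mathcal X$ with masses $H(1\pm\theta)$, and two such points of $\mathcal Y$. Merge each of these pairs into one point. The law of the merged sample does not depend on $\theta$. Given that sample and $\theta$, the remaining information on a path consists of $n'$ independent signs with mean $\theta$. Here $n'$, the number of draws at its two merged points, is binomial with parameters $2n$ and $2H$.

After averaging over the prior, different paths remain conditionally independent. The signs $\xi_1,\dots,\xi_{n'}$ on one path have density

$$\sum_{I\subseteq\{1,\dots,n'\}}\mathbb E\big[\theta^{|I|}\big]\prod_{l\in I}\xi_l$$

with respect to the uniform law. The products $\prod_{l\in I}\xi_l$ are orthonormal, and the two priors have equal moments up to order $r$. By the Cauchy–Schwarz inequality, the squared total variation distance between the two conditional laws is at most $\sum_{j>r}\binom{n'}{j}\varepsilon^{2j}$. Its expectation is at most

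$$\sum_{j>r}\binom{2n}{j}(2H\varepsilon^2)^j\le\sum_{j>r}\Big(\frac{4enH\varepsilon^2}{j}\Big)^j\le\sum_{j>r}3^{-j}\le3^{-r}.$$

Summing over the $2a$ paths and using Jensen's inequality, the laws of the observations under the two hypotheses are within total variation distance $2a\,3^{-r/2}\le2/a$.

By (14), $\hat\pi$ is at distance less than $a^mD/4$ from at most one of $\mathcal B_0$ and $\mathcal B_1$. Under one of the two hypotheses, its error is therefore at least $a^mD/4$ with probability at least

$$\frac12-\frac1a-\frac{128}{a\beta^2},$$

which exceeds $\frac13$ for large $N$. Hence

$$\mathcal E_\sigma(N,n)\ge\frac{a^mD}{12}=\frac{\kappa_0}{288}\min\Big\{1,\ \beta a^m\sqrt{\frac{r}{40nH}}\Big\}.$$

Since $\beta\ge c_0/r$, $1/H=24a/\kappa_0$, $a=\Theta(N)$ and $r=\Theta(\log N)$, the result follows. ∎

For a sufficiently small fixed accuracy, and up to a logarithmic factor, the worst-case sample size is thus $N^3$ for optimal transport or ES, and $N^5$ for a combination of the mean and one ES. Under A it is exponential, even for the quadratic loss.

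**Theorem 5.** *Assume A, and let $L(x,y)=-(x-y)^2$. There is $c_\sigma>0$ such that the following holds for every $N\ge48$, with $r=\lfloor(N-3)/45\rfloor$. There are two pairs of marginals, on common subsets of $\mathbb R$ with at most $N$ points, such that*

$$\|\mu-\mu'\|+\|\nu-\nu'\|\le2^{-r},$$

*while their worst-case couplings are unique and at distance at least $c_\sigma$. If $n\le2^r$, every estimator has expected error at least $c_\sigma/8$ for one of the two pairs.*

*Proof.* Apply the construction of Section 5.1 to $2r$ variables, with $h_j=\min\{1,2^{j-r}\}$ and the equations

$$c_1=b_1,\qquad c_j=2c_{j-1}\quad(2\le j\le r),\qquad c_j=c_{j-1}\quad(r<j\le2r).$$

Here $|A|\le5r$, so $K\le16r$ and each part has at most $45r+3\le N$ points. For $b_1=0$ the unique solution is $c=0$. For $b_1=h_1$ it is $c=h$.

We check that $\varepsilon$ can be taken of order $1/K$. Call $h_j$ the capacity of each block of column $j$. At any index, the blocks whose effect is nonzero there have total capacity at most $3$. Indeed, a reserved index meets two blocks, and an original row meets at most three. The appended row meets blocks of total capacity $\sum_{j<r}h_j+h_{2r}\le2$.

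A block with an edge of grade $k$ has nonzero effect at index $k$ or $k+1$. So $f_0$ puts mass at most $12\varepsilon$ on each grade, and (8) gives $\tau_k-\tau_{k+1}\le14\varepsilon$. Both sets of data therefore fit the scale of Lemma 5 with $\varepsilon=\kappa/(14K)$.

By Proposition 1 and Lemma 6, both maximizers are unique. The main blocks with $j>r$ alone contribute $4\varepsilon r\ge\kappa/56=:c_\sigma$ to the distance between them. The two pairs of marginals differ only through four of the weights $\omega_k$, each by $\varepsilon h_1$. Their total distance is at most $8\varepsilon h_1\le2^{-r}$.

If $n\le2^r$, the two laws of the observations are within total variation distance $\frac12$. Under one of them, the error is then at least $c_\sigma/2$ with probability at least $\frac14$. ∎

By (11) and Theorem 1, $2^{O(N)}$ draws always suffice for a fixed accuracy. The exponential order in Theorem 5 is therefore correct.

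## 7 Conclusions and Future Directions

On finite spaces, the worst-case sensitivity of the maximizing couplings is governed by the number of Expected Shortfalls in the risk measure. When this number is finite, it is the exact exponent of the Lipschitz constant, and it determines the minimax sampling error up to a factor $\sqrt{\log N}$. When it is infinite, the Lipschitz constant is exponential. Under A, this already happens for the quadratic loss on the line.

Several questions remain open.

- Theorem 4 leaves a gap of $\sqrt{\log N}$. Polynomial approximation improves on empirical estimators of the $L_1$ distance by a factor of this kind. Can it do so for couplings?

- For $m=\infty$, we have not determined the exponential growth rate of $\Lambda_\sigma(N)$.

- For finite $m$, our lower bounds use a loss chosen for the purpose. What are the corresponding exponents for the quadratic loss, or for credit losses with a bounded number of counterparties?

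- Section 6 concerns independent draws from the marginals. It does not limit importance sampling schemes that use further knowledge of $\mu$ and $\nu$.

## References

C. Acerbi. Spectral measures of risk: a coherent representation of subjective risk aversion. *Journal of Banking & Finance*, 26:1505–1518, 2002.

J. Bergin. On the continuity of correspondences on sets of measures with restricted marginals. *Economic Theory*, 13:471–481, 1999.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041, 2011.

A. Cances, Q. Mérigot and L. Nenna. Particle method for a nonlinear multimarginal optimal transport problem. arXiv:2603.25584, 2026.

E. Cazelles, E. Pauwels and L. Portales. Statistical estimation of Monge transport maps via Brenier potentials. arXiv:2604.22366, 2026.

W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34:251–264, 1986.

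J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17:806–821, 2006.

M. Ding, R. Kyng and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. arXiv:2201.11587, 2022.

H. Ennaji, Q. Mérigot, L. Nenna and B. Pass. Robust risk management via multi-marginal optimal transport. arXiv:2211.07694, 2022.

M. Ghossoub, J. Hall and D. Saunders. Maximum spectral measures of risk with given risk factor marginal distributions. arXiv:2010.14673, 2020.

A. Itai. Two-commodity flow. *Journal of the ACM*, 25:596–611, 1978.

J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64:6672–6706, 2018.

M. Klatt, A. Munk and Y. Zemel. Limit laws for empirical optimal solutions in random linear programs. *Annals of Operations Research*, 315:251–278, 2022.

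S. Kusuoka. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 3:83–95, 2001.

O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

H. Liu, B. Wang, R. Wang and S. C. Zhuang. Distorted optimal transport. arXiv:2308.11238, 2023.

O. L. Mangasarian and T.-H. Shiau. Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. *SIAM Journal on Control and Optimization*, 25:583–595, 1987.

J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. arXiv:1909.07513, 2019.

R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, pages 104–127. University of North Carolina Press, 1969.
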